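\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bl}{\bar\lambda}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}
\title{\bf A short derivation of the stationary distributions in a constant
retrial queue with multiple vacations and $N$-policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liu and Zhao based their analysis of the $M/M/1$ constant retrial queue
with multiple vacations and the $N$-policy on four stationary distributions.
They obtained three, for the observable case, from second-order difference
equations, and one, for the unobservable case, by the matrix-geometric method.
In this paper, all four are derived from one first-order recursion. The proof
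covers every pair of joining thresholds, finite or infinite, under which the
server can be reactivated, and it gives the exact stability condition. Several
formulas in the arXiv version of the original paper are incorrect; we prove the
corrected ones and give counterexamples to the printed ones. For the
unobservable case we also deduce the mean sojourn time, all positive
equilibrium arrival rates, and the socially optimal rate, which is unique
whenever positive welfare is attainable.
\end{abstract}

\section{Introduction}\label{sec:1}

When customers may choose between joining a queue and balking, the cost of
joining depends on what the others do. Naor \cite{Naor} treated this game for
customers who see the queue, and Edelson and Hildebrand \cite{EH} for customers
who do not. In both settings, most of the work usually lies in finding the
stationary distribution generated by a given strategy.

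Among the later studies, Economou and Kanta \cite{EK} treated the constant
retrial queue; Guo and Hassin \cite{GH} the $N$-policy; Wang, Zhang and Huang
\cite{WZH} the two together; and Zhang \cite{Zhang} and Sun and Wang \cite{SW}
constant retrial queues with single and Bernoulli vacations, respectively.
Wang, Liu and Zhao \cite{WLZ} combined retrials, multiple vacations and the
$N$-policy. Their main result is the explicit stationary distribution, stated
in four parts: Theorems 3.2--3.4 for three orderings of the joining thresholds,
and Theorem 4.1 for the unobservable queue. For the former they solve
second-order difference equations on successive ranges and match the constants
at the boundaries. For the latter they solve a matrix quadratic equation and a
boundary system, and compute the powers of the rate matrix. We know of no other
derivation for this model.

The present paper replaces these arguments with the proof of
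Theorem~\ref{t:main}. We balance the probability flow across two families of
cuts, one for the number of customers in the orbit and one for the number in
the system. One substitution then gives a first-order scalar recursion. There
are no constants to match and no matrices, and the ordering of the thresholds
plays no role. The unobservable queue is the case of infinite thresholds, where
the second family of cuts also yields the normalizing constant and the mean.

Balancing flow across a cut is classical \cite[Lemma 1.4]{Kelly}. The closest
use known to us is that of Daduna \cite[Theorem 2.1]{Daduna}, who solves
two-phase birth--death processes with what is here the orbit cut, and relates
them to the retrial model of Falin and G\'omez-Corral \cite{FGC}. Those
processes have no vacation phase. Our observation is that this third phase only
adds an explicit forcing term to the recursion.

Some statements of \cite{WLZ} are false as printed, so we prove them in
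corrected form. (All numbering and comments refer to the arXiv version; we have
not compared the journal version.) Theorems 3.2--3.4 keep their hypotheses, but
their busy and idle probabilities change. Theorem 4.1 is recovered as printed,
apart from one exponent and the stability condition. The mean queue length
deduced from it is incorrect, so we also give new proofs of Theorems 4.2 and
4.3, on equilibrium and social optimization. The first needs a boundary case
when $N=1$, and the second an additional case in which nobody should join.

Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} proves the main
theorem, and Section~\ref{sec:4} applies it to the unobservable queue.
Section~\ref{sec:5} contains exact examples that justify the corrections, and
Section~\ref{sec:6} concludes.

\section{Model description}\label{sec:2}

Potential customers form a Poisson stream of rate $\lambda$, and services are
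exponential with rate $\mu$. A joining customer takes the server if it is idle,
and otherwise enters an FCFS orbit. An idle server fetches the head of the
orbit at rate $\theta$. Once the system is empty, the server takes exponential
vacations of rate $\xi$ until one of them ends with at least $N\ge1$ customers
waiting, and then becomes idle. All rates are positive and all clocks are
independent. A customer earns $R>C/\mu$ from service and pays $C>0$ per unit of
time in the system.

Let $M=0,1,2$ according as the server is on vacation, busy or idle. Let $I$ be
the orbit size and $L=I+\ind{M=1}$ the number in the system. Under the
threshold strategy $(n(0),n(1))$, a customer always joins an idle server, and
joins in state $(M,I)=(i,n)$, $i=0,1$, exactly when $n\le n(i)$. We allow
\begin{equation}\label{range}
N-1\le n(0)\le\infty,\qquad -1\le n(1)\le\infty .
\end{equation}
The bound $n(0)\ge N-1$, also assumed in \cite{WLZ}, says that the server can
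be reactivated. Put $a_n=\lambda\ind{n\le n(0)}$ and
$b_n=\lambda\ind{n\le n(1)}$. Then $(M,I)$ is a Markov chain on
$\Omega=\{(0,n),(1,n):n\ge0\}\cup\{(2,n):n\ge1\}$ with transitions
\[
\begin{array}{lll}
(0,n)\xrightarrow{a_n}(0,n+1),\quad&(0,n)\xrightarrow{\xi}(2,n)\ \ (n\ge N),\quad&\\[2pt]
(1,n)\xrightarrow{b_n}(1,n+1),&(1,n)\xrightarrow{\mu}(2,n)\ \ (n\ge1),&
(1,0)\xrightarrow{\mu}(0,0),\\[2pt]
(2,n)\xrightarrow{\lambda}(1,n),&(2,n)\xrightarrow{\theta}(1,n-1).&
\end{array}
\]
The rates are bounded, so a probability vector $(\pi_{i,n})$ is stationary if
and only if it solves the balance equations. Every state leads to $(0,0)$, so
such a vector is also the limiting distribution of the system started empty.

\section{The observable case}\label{sec:3}

We begin with the conditional sojourn times of \cite[Theorem 3.1]{WLZ}. They
are included for completeness and are not used later.

\begin{theorem}\label{t:soj}
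Let $T(i,n)$ be the mean remaining sojourn time of the $n$th customer in the
orbit when $M=i$, position $0$ being the server. With
$\tau=(\lambda+\theta+\mu)/(\mu\theta)$,
\[
T(0,n)=\frac1\xi+n\tau\ \ (n\ge N),\qquad
T(1,n)=\frac1\mu+n\tau\ \ (n\ge0),\qquad
T(2,n)=n\tau\ \ (n\ge1).
\]
\end{theorem}

\begin{proof}
Fetching the head of the orbit takes a total idle time of mean $1/\theta$. On
average $\lambda/\theta$ newcomers arrive during this idle time and are served
first. Hence, starting from an idle server, the head departs after a mean time
$1/\theta+(\lambda/\theta+1)/\mu=\tau$. The $n$th customer needs $n$ such
rounds, preceded by the remaining service if $i=1$ and by the remaining
vacation if $i=0$.
\end{proof}

\subsection{Stationary distribution}

Define
\[
r=\frac{\lambda}{\lambda+\xi},\qquad
F=\frac{\lambda(\lambda+\theta)}{\theta\mu},\qquad
g_n=\begin{cases}r^{\max(n-N+1,\,0)},&0\le n\le n(0);\\0,&\text{otherwise};\end{cases}
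\qquad h_n=g_n+\frac\lambda\theta\,g_{n-1}.
\]
The following theorem is the main result.

\begin{theorem}\label{t:main}
For thresholds satisfying \eqref{range}, a stationary distribution exists if
and only if $n(1)<\infty$ or $F<1$. It is then unique, and for $n\ge0$ it is
given by
\begin{align}
\pi_{0,n}&=\begin{cases}
(\mu/\lambda)\,g_n\,\pi_{1,0},&n\ne n(0)+1;\\
(\mu/\xi)\,g_{n-1}\,\pi_{1,0},&n=n(0)+1;
\end{cases}\label{p0}\\
\pi_{1,n}&=\begin{cases}
\pi_{1,0}\sum_{k=0}^{n}F^{n-k}h_k,&n\le n(1)+1;\\
\pi_{1,0}\,h_n,&n>n(1)+1;
\end{cases}\label{p1}\\
\pi_{2,n+1}&=\bigl(\mu g_n\pi_{1,0}+b_n\pi_{1,n}\bigr)/\theta,\label{p2}
\end{align}
where $\pi_{1,0}>0$ makes the total mass equal to one.
\end{theorem}

\begin{proof}
For a vector $\pi$ on $\Omega$, the net flow out of a finite set is the sum of
the net flows out of its states, since internal transitions cancel. Consider
the nested sets
\[
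\{(0,0)\}=\{L\le0\}\subset\{I\le0\}\subset\{L\le1\}\subset\{I\le1\}\subset\cdots .
\]
Each step adds either one state $(1,n)$ or a pair $(0,n),(2,n)$. Hence all
states are balanced if and only if the states $(0,n)$, $n\ge1$, and all these
sets are balanced. For $(0,n)$, $\{I\le n\}$ and $\{L\le n\}$, respectively,
the conditions are
\begin{align}
(a_n+\xi\ind{n\ge N})\,\pi_{0,n}&=a_{n-1}\pi_{0,n-1},&&n\ge1,\label{V}\\
\theta\pi_{2,n+1}&=a_n\pi_{0,n}+b_n\pi_{1,n},&&n\ge0,\label{O}\\
\mu\pi_{1,n}&=a_n\pi_{0,n}+b_{n-1}\pi_{1,n-1}+\lambda\pi_{2,n},&&n\ge0,\label{S}
\end{align}
with $\pi_{1,-1}=\pi_{2,0}=0$.

At $n=0$, \eqref{S} reads $\lambda\pi_{0,0}=\mu\pi_{1,0}$. Together with
\eqref{V} this is equivalent to \eqref{p0}, which gives
$a_n\pi_{0,n}=\mu g_n\pi_{1,0}$ for all $n$. Thus \eqref{O} becomes \eqref{p2}.
Substituting \eqref{p2} for $\pi_{2,n}$ in \eqref{S} and dividing by $\mu$, we
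get
\begin{equation}\label{rec}
\pi_{1,n}=h_n\pi_{1,0}+F\,\ind{n\le n(1)+1}\,\pi_{1,n-1},\qquad n\ge1 .
\end{equation}
Since $h_0=1$, this is equivalent to \eqref{p1}. So the solutions of the
balance equations are exactly \eqref{p0}--\eqref{p2}, with $\pi_{1,0}$ free.

Take $\pi_{1,0}>0$. The sequences $g$ and $h$ are nonnegative and summable, so
$\pi$ can be normalized if and only if $\sum_n\pi_{1,n}<\infty$. By \eqref{p1},
this always holds when $n(1)<\infty$. When $n(1)=\infty$, the sum equals
$\pi_{1,0}\sum_kh_k\sum_jF^j$, which is finite exactly when $F<1$.
\end{proof}

\subsection{Closed forms and social welfare}

To compare with \cite[Theorems 3.2--3.4]{WLZ}, we write out the sums. The
nonzero values of $h$ are $h_0=1$ and
\[
h_n=\begin{cases}
1+\lambda/\theta,&1\le n\le N-1;\\
(r+\lambda/\theta)\,r^{n-N},&N\le n\le n(0);\\
(\lambda/\theta)\,r^{n-N},&n=n(0)+1 .
\end{cases}
\]
Let $\delta_m(u)=\sum_{j=0}^{m-1}F^{m-1-j}u^j$. This equals $(F^m-u^m)/(F-u)$
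if $u\ne F$, and $mF^{m-1}$ if $u=F$. For $n\le n(1)+1$, iterating \eqref{rec}
gives
\begin{equation}\label{closed}
\pi_{1,n}=\begin{cases}
\bigl(F^n+(1+\lambda/\theta)\,\delta_n(1)\bigr)\pi_{1,0},&0\le n\le N-1;\\
F^{n-N+1}\pi_{1,N-1}+(r+\lambda/\theta)\,\delta_{n-N+1}(r)\,\pi_{1,0},&N\le n\le n(0);\\
F^{n-n(0)-1}\bigl(F\pi_{1,n(0)}+h_{n(0)+1}\pi_{1,0}\bigr),&n\ge n(0)+1 .
\end{cases}
\end{equation}
For $n>n(1)+1$ we have simply $\pi_{1,n}=h_n\pi_{1,0}$. The balance equation at
$(2,n)$ puts the idle probabilities in the form used in \cite{WLZ}:
\begin{equation}\label{idle}
\pi_{2,n}=\frac{\mu}{\lambda+\theta}\,\pi_{1,n}
+\frac{\xi}{\lambda+\theta}\,\ind{n\ge N}\,\pi_{0,n},\qquad n\ge1 .
\end{equation}

For finite thresholds, \eqref{p0}--\eqref{p2} are positive precisely at the
vacation states with $I\le n(0)+1$ and at the busy and idle states with
$I\le\max\{n(0),n(1)\}+1$. These are the three state spaces of \cite{WLZ}. In
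all three cases customers are served at rate $\mu\sum_n\pi_{1,n}$, so the
welfare per unit of time is $R\mu\sum_n\pi_{1,n}-CE[L]$.

\section{The unobservable case}\label{sec:4}

As in \cite[Section 4]{WLZ}, each customer now joins with probability $q$
whatever the state. For $\bl=\lambda q>0$, this is the chain of
Section~\ref{sec:2} with $n(0)=n(1)=\infty$ and arrival rate $\bl$. Throughout
this section, the quantities and formulas of Section~\ref{sec:3} are taken with
$\bl$ in place of $\lambda$. The condition $F<1$ means $\bl<\Lambda$, where
$\Lambda$ is the positive root of $\Lambda(\Lambda+\theta)=\theta\mu$.

\subsection{Equilibrium}

\begin{theorem}\label{t:un}
For $\bl>0$, the unobservable queue has a stationary distribution if and only
if $\bl<\Lambda$. In that case
\begin{equation}\label{norm}
\pi_{1,0}=\frac{\bl\xi(\theta\mu-\bl^2-\bl\theta)}{\mu^2(\bl+\theta)(\bl+N\xi)} .
\end{equation}
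With $A=\mu F/(\bl(1-F))$, for $0\le n\le N-1$ and $m\ge0$,
\begin{align*}
\pi_{0,n}&=\frac{\mu}{\bl}\,\pi_{1,0},&
\pi_{1,n}&=\bigl(A+(1-A)F^n\bigr)\pi_{1,0},\\
\pi_{0,N}&=\frac{\mu}{\bl+\xi}\,\pi_{1,0},&
\pi_{1,N}&=F\pi_{1,N-1}+\Bigl(r+\frac{\bl}{\theta}\Bigr)\pi_{1,0},\\
\pi_{0,N+m}&=r^m\pi_{0,N},&
\pi_{1,N+m}&=F^m\pi_{1,N}
+\frac{\bl}{\mu}\Bigl(r+\frac{\bl}{\theta}\Bigr)\delta_m(r)\,\pi_{0,N},
\end{align*}
and the idle probabilities are given by \eqref{idle}.
\end{theorem}

\begin{proof}
The criterion is that of Theorem~\ref{t:main}. The six formulas follow from
\eqref{p0} and \eqref{rec}, because $1+\bl/\theta=A(1-F)$ and
$r\pi_{1,0}=(\bl/\mu)\pi_{0,N}$. Next, the right-hand side of \eqref{S} is now
$\bl P(L=n)$. With $G(z)=\sum_ng_nz^n$, \eqref{p1} therefore gives
\begin{equation}\label{pgf}
E[z^L]=\frac{\mu}{\bl}\sum_{n\ge0}\pi_{1,n}z^n
=\frac{\mu\pi_{1,0}}{\bl}\;G(z)\;\frac{1+\bl z/\theta}{1-Fz}.
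\end{equation}
Setting $z=1$ and using $G(1)=N+\bl/\xi$ yields \eqref{norm}.
\end{proof}

\begin{remark}
Let $m=n-N$ and $\Delta=(\bl+\theta)(\bl+\xi)-\theta\mu$. For $\Delta\ne0$, in
the notation of \cite[Theorem 4.1]{WLZ}, we have obtained
\[
r_{11}=r^m,\quad r_{22}=F^m,\quad
r_{12}=\frac{\bl(\bl+\theta+\xi)(F^m-r^m)}{\Delta},\quad
r_{13}=\frac{\xi r_{11}+\mu r_{12}}{\bl+\theta},\quad
r_{23}=\frac{\mu r_{22}}{\bl+\theta}.
\]
These agree with the printed entries, except that $r_{11}$ is printed with
exponent $n$. Theorem~\ref{t:un} also covers $\Delta=0$. The factorization
\eqref{pgf} is a stochastic decomposition of the kind familiar from Fuhrmann
and Cooper \cite{FC}, whose theorem we do not need.
\end{remark}

\begin{lemma}\label{l:W}
For $0<\bl<\Lambda$, the mean sojourn time is
\begin{equation}\label{W}
W(\bl)=\frac1\xi+\frac{N(N-1)\xi}{2\bl(\bl+N\xi)}+\frac1{\bl+\theta}
+\frac{\bl+\theta}{\theta\mu-\bl(\bl+\theta)} .
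\end{equation}
It is strictly convex and tends to infinity as $\bl\uparrow\Lambda$. As
$\bl\downarrow0$, it tends to infinity if $N\ge2$ and has a finite limit if
$N=1$.
\end{lemma}

\begin{proof}
We have
\[
G'(1)=\frac{N(N-1)}2+\sum_{j\ge1}(N-1+j)r^j=\frac{N(N-1)}2+\frac{\bl}{\xi}\,G(1).
\]
The logarithmic derivative of \eqref{pgf} at $z=1$ is thus
\begin{equation}\label{EL}
E[L]=\frac{\bl}{\xi}+\frac{N(N-1)\xi}{2(\bl+N\xi)}+\frac{\bl}{\bl+\theta}+\frac F{1-F},
\end{equation}
and Little's law $E[L]=\bl W$ gives \eqref{W} and the limits. In \eqref{W}, the
second term is a nonnegative multiple of a product of two positive decreasing
convex functions, so it is convex. The third is strictly convex. The fourth
equals $\sum_{j\ge0}(\bl+\theta)F^j/(\theta\mu)$, a sum of polynomials in $\bl$
with nonnegative coefficients, so it is convex too.
\end{proof}

Put $U_e(\bl)=R-CW(\bl)$, with the usual convention $U_e=-\infty$ for
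$\bl\ge\Lambda$. A rate $\bl\in(0,\lambda]$ is an equilibrium when
$U_e(\bl)=0$, or when $\bl=\lambda$ and $U_e(\lambda)\ge0$.

Set $W(0)=W(0+)$, and let $\bl_1$ be the unique minimizer of $W$ on
$[0,\Lambda)$. If $R>CW(\bl_1)$, Lemma~\ref{l:W} shows that
$\{\bl>0:U_e(\bl)>0\}$ is a nonempty interval $(\bl_2,\bl_3)$ with
$\bl_3<\Lambda$. For $N\ge2$ these numbers are positive: $\bl_1$ is the zero of
$W'$, and $\bl_2,\bl_3$ are the zeros of $U_e$, as in \cite{WLZ}. For $N=1$,
$\bl_1$ or $\bl_2$ may equal $0$.

\begin{theorem}\label{t:eq}
In the unobservable queue, the set of positive equilibrium arrival rates is
\begin{itemize}
\item[(i)] empty, if $R<CW(\bl_1)$;
\item[(ii)] $\{\bl_1\}\cap(0,\lambda]$, if $R=CW(\bl_1)$;
\item[(iii)] $\{\bl_2,\min(\lambda,\bl_3)\}\setminus\{0\}$ for
$\lambda\ge\bl_2$, and empty for $\lambda<\bl_2$, if $R>CW(\bl_1)$.
\end{itemize}
\end{theorem}

\begin{proof}
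The function $U_e$ is strictly concave on $(0,\Lambda)$. In case (i) it is
negative everywhere, and in case (ii) everywhere except at $\bl_1$, where it
vanishes. In case (iii) it is positive on $(\bl_2,\bl_3)$, zero at the positive
endpoints of this interval, and negative at all other positive rates. The
definition of equilibrium now gives the three sets.
\end{proof}

\subsection{Social optimization}

The welfare per unit of time is $U_s(\bl)=\bl R-CE[L]=\bl\,U_e(\bl)$ for
$\bl>0$. If nobody joins, the system stays empty and $U_s(0)=0$. The argument
in \cite{WLZ} rests on concavity of $U_s$, which fails in general
(Section~\ref{sec:5}). We use instead the standard fact that a product of
positive concave functions is log-concave.

\begin{theorem}\label{t:soc}
In the unobservable queue, suppose that positive welfare is attainable, that
is, $R>CW(\bl_1)$ and $\lambda>\bl_2$. Then $U_s'$ has exactly one zero
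$\bl_1^*$ in $(\bl_2,\bl_3)$, and the unique socially optimal rate in
$[0,\lambda]$ is
\[
\bl^*=\min(\lambda,\bl_1^*).
\]
Otherwise the rate $0$ is optimal.
\end{theorem}

\begin{proof}
For $\bl>0$, $U_s$ has the sign of $U_e$. This proves the last assertion, and
under the hypothesis it confines every maximizer to $(\bl_2,\bl_3)$. On that
interval $\log U_s=\log\bl+\log U_e$ is smooth and strictly concave, and it
tends to $-\infty$ at both ends (if $\bl_2=0$, use $U_e\le R$). So it has one
critical point $\bl_1^*$, increases strictly before it and decreases strictly
after it.
\end{proof}

\begin{remark}
Under this hypothesis $\bl^*\le\min(\lambda,\bl_3)$. Thus the optimal rate never
exceeds the largest equilibrium rate, as observed numerically in \cite{WLZ}.
\end{remark}

\begin{remark}
The sum defining the mean queue length in \cite{WLZ} counts only the orbit.
Summing \eqref{S} gives $P(M=1)=\bl/\mu$, so $E[I]=E[L]-\bl/\mu$. Charging only
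for time in the orbit therefore amounts to replacing $R$ by $R+C/\mu$, and
Theorems~\ref{t:eq} and \ref{t:soc} cover that convention as well.
\end{remark}

\section{Numerical results}\label{sec:5}

The following exact examples show that the corrections are necessary. The
proofs above do not depend on them.

\subsection{The observable case}

Let $\lambda=\mu=\theta=\xi=1$, so that $F=2$ and $r=1/2$. Table~\ref{tab}
lists two distributions from Theorem~\ref{t:main}. Each can be checked directly
against the transition rates.

\begin{table}[ht]
\centering
\begin{tabular}{c cccc c cccc}
\toprule
&\multicolumn{4}{c}{$N=2,\ n(0)=n(1)=2$}&&\multicolumn{4}{c}{$N=3,\ n(0)=2,\ n(1)=0$}\\
$n$&0&1&2&3&&0&1&2&3\\
\midrule
$i=0$&1&1&$1/2$&$1/2$&&1&1&1&1\\
$i=1$&1&4&$19/2$&$39/2$&&1&4&2&1\\
$i=2$&--&2&5&10&&--&2&1&1\\
\bottomrule
\end{tabular}
\caption{The ratios $\pi_{i,n}/\pi_{1,0}$. On the left $\pi_{1,0}=1/54$, and on
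the right $\pi_{1,0}=1/16$.}\label{tab}
\end{table}

1. The left example falls under both Theorem 3.2 and Theorem 3.3 of \cite{WLZ}.
They give $\pi_{1,2}/\pi_{1,0}=10$ instead of $19/2$. The homogeneous
difference equation is used there at $n=N-1$, which omits the flow
$\xi\pi_{0,N}$ into $(2,N)$.

2. The right example falls under Theorem 3.4 of \cite{WLZ}. Its formula for
$n\le N-1$ gives $\pi_{1,2}/\pi_{1,0}=10$ instead of $2$, since it ignores
balking below level $N-1$.

3. In all three theorems, the coefficient of $\pi_{0,n}$ in $\pi_{2,n}$ should
be $\xi/(\lambda+\theta)$, as in \eqref{idle}.

\subsection{The unobservable case}

Let $N=1$ and $\theta=\xi=1$.

1. For $\bl=1$ and $\mu=2$, the condition $\bl<\mu$ of \cite{WLZ} holds. But
$F=1$, so there is no stationary distribution.

2. For $\bl=1$ and $\mu=4$, \eqref{EL} gives $E[L]=5/2$ and $E[I]=9/4$. The
expression for the mean queue length in \cite{WLZ} gives $161/96$.

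3. For $\mu=2$, \eqref{EL} expands as
$E[L]=\frac52\bl-\frac14\bl^2+O(\bl^3)$, so $U_s$ is strictly convex near $0$.
Moreover $dE[L]/d\bl>1$ on $(0,\Lambda)$. With $R=C$, which satisfies
$R>C/\mu$, the equation $U_s'=0$ therefore has no solution. Hence the last case
of Theorem~\ref{t:soc} cannot be dropped.

\section{Conclusions and further research}\label{sec:6}

Two families of cuts reduce the balance equations of this queue to the
recursion \eqref{rec}. It gives the stationary distribution, whenever one
exists, for all thresholds that allow the server to be reactivated, and in
particular for the unobservable queue. In that case the mean sojourn time is a
sum of convex terms, which settles the positive equilibria and the social
optimum. We have not addressed the choice of socially optimal thresholds in the
observable queue, which \cite{WLZ} treats numerically. Formula \eqref{p1} may
help to study that problem analytically.

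\begin{thebibliography}{99}
\bibitem{Daduna} H. Daduna, Alternating birth-death processes,
arXiv:2004.08816 (2020).

\bibitem{EK} A. Economou and S. Kanta, Equilibrium customer strategies and
social-profit maximization in the single-server constant retrial queue,
\emph{Naval Res. Logist.} 58 (2011), 107--122.

\bibitem{EH} N. M. Edelson and D. K. Hildebrand, Congestion tolls for Poisson
queuing processes, \emph{Econometrica} 43 (1975), 81--92.

\bibitem{FGC} G. I. Falin and A. G\'omez-Corral, On a bivariate Markov process
arising in the theory of single-server retrial queues,
\emph{Statist. Neerlandica} 54 (2000), 67--78.

\bibitem{FC} S. W. Fuhrmann and R. B. Cooper, Stochastic decompositions in the
$M/G/1$ queue with generalized vacations, \emph{Oper. Res.} 33 (1985),
1117--1129.

\bibitem{GH} P. Guo and R. Hassin, Strategic behavior and social optimization
in Markovian vacation queues, \emph{Oper. Res.} 59 (2011), 986--997.

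\bibitem{Kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks},
Wiley, 1979.

\bibitem{Naor} P. Naor, The regulation of queue size by levying tolls,
\emph{Econometrica} 37 (1969), 15--24.

\bibitem{SW} K. Sun and J. Wang, Equilibrium joining strategies in the
single-server constant retrial queues with Bernoulli vacations,
\emph{RAIRO Oper. Res.} 55 (2021), S481--S502.

\bibitem{WZH} J. Wang, X. Zhang and P. Huang, Strategic behavior and social
optimization in a constant retrial queue with the $N$-policy,
\emph{European J. Oper. Res.} 256 (2017), 841--849.

\bibitem{WLZ} Z. Wang, L. Liu and Y. Q. Zhao, Equilibrium customer and socially
optimal balking strategies in a constant retrial queue with multiple vacations
and $N$-policy, arXiv:2005.00102 (2020). Journal version:
\emph{J. Comb. Optim.}, doi:10.1007/s10878-021-00814-1.

\bibitem{Zhang} Y. Zhang, Strategic behavior in the constant retrial queue with
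a single vacation, \emph{RAIRO Oper. Res.} 54 (2020), 569--583.
\end{thebibliography}
\end{document}
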